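\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Hy}[1]{\textup{$(\mathcal H_{#1})$}}

\title{\textbf{A Short Proof of Approximate Controllability for Fractional Systems of Order $q\in(1,2)$ with Bounded Nonlocal Terms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Caputo system of order $1<q<2$ in an arbitrary Banach space, with a bounded Lipschitz nonlinearity, Lipschitz nonlocal conditions, and a fractional cosine family that is compact and norm continuous for positive times. Aberqi, Ech-chaffani and Karite stated that such a system is approximately controllable whenever its linear part is. As printed, this statement is false, already in $\mathbb R^2$. We prove it under two conditions that their proof uses and their statement omits: the nonlocal terms are bounded, and a contraction condition holds (the latter is unnecessary in finite dimension). Neither condition can be deleted. The proof averages finitely many controls and applies Krasnoselskii's theorem once. It uses no Gramian, no adjoint and no weak compactness. A truncation extends the result to unbounded multipoint conditions with small coefficients, provided that the linear part is approximately controllable in every positive time.
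\end{abstract}

\noindent{\bf Key words:} approximate controllability, Caputo derivative, nonlocal conditions, fractional cosine family.\\
{\bf AMS:} 93B05, 34A08, 34B10, 47H10.

\section{Introduction}

Evolution equations of order $q\in(1,2)$ lie between diffusion and wave equations, and they model media with memory \cite{Bazhlekova,Podlubny}. Their initial conditions are called nonlocal when they involve later values of the solution, as happens when a state is known only through several measurements \cite{Byszewski,Deng}.

A system is approximately controllable if its final state can be brought arbitrarily close to any target. A standard question is whether this property passes from a linear system to its nonlinear perturbations. For $q\in(1,2)$ in Hilbert spaces, Shukla et al.\ \cite{Shukla} treated classical initial conditions and Lian et al.\ \cite{Lian} treated nonlocal ones. Aberqi, Ech-chaffani and Karite \cite{AEK} considered, in a Banach space $Z$, the system
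\begin{equation}\label{system}
\begin{cases}
{}^cD^qz(\theta)=Az(\theta)+f\Big(\theta,z(\theta),\displaystyle\int_0^\theta g(\theta,\tau,z(\tau))\,d\tau\Big)+Bu(\theta),&\theta\in J=[0,a],\\
z(0)+\phi(z)=z_0,\\
z'(0)+\psi(z)=z_1.
\end{cases}
\end{equation}
Here $A$ generates a $q$-order cosine family $C_q$, the operator $B$ is bounded from a Banach space $U$ into $Z$, and $u\in L^2(J,U)$. Their main result \cite[Theorem 3]{AEK} asserts that \eqref{system} inherits approximate controllability from its linear part if $C_q$ is compact and norm continuous, $f$ is bounded, and $f,g,\phi,\psi$ are Lipschitz.

Their argument follows the resolvent method of \cite{Mahmudov03}. One builds a feedback from the Gramian $\mathbf K$ and the operator $(\beta I+\mathbf K)^{-1}$, estimates it, finds an invariant ball and a fixed point for each $\beta>0$, and lets $\beta\to0$ along a weakly convergent subsequence. Outside Hilbert spaces $\mathbf K$ acts from $Z^*$ to $Z$, so $\beta I+\mathbf K$ is not defined. The usual remedy is to insert the duality mapping, which calls for geometric assumptions on $Z$; see Ravikumar et al.\ \cite{RMA} and, recently, Jindal et al.\ \cite{JAM}. In Hilbert spaces and for $1/2<q\le1$, Mahmudov \cite{Mahmudov17} handled bounded nonlocal terms by minimising a dual functional.

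The proof in \cite{AEK} also uses two conditions that are missing from the statement. It treats $\|z_0\|+\|\phi(z)\|+\|z_1\|+\|\psi(z)\|$ as a constant independent of $z$, which amounts to assuming that $\phi$ and $\psi$ are bounded. It also invokes \cite[Theorem 2]{AEK}, which requires $M(d_1+d_2)<1$, where $M$ bounds the cosine and sine families and $d_1,d_2$ are the Lipschitz constants of $\phi,\psi$. The present paper does the following.
\begin{itemize}
\item[(i)] It proves the theorem in every Banach space, for bounded $\phi,\psi$ and under the weaker condition $Md_1<1$, which is not needed if $\dim Z<\infty$ (Theorem~\ref{main}). Apart from one compactness lemma, proved here in a few lines, the argument needs only Krasnoselskii's theorem.
\item[(ii)] It shows that the printed statement cannot be proved verbatim. Unbounded nonlocal terms can destroy controllability, however small their Lipschitz constants are. In infinite dimension, bounded ones can destroy existence if no contraction condition is imposed (Section~\ref{counter}).
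\item[(iii)] It deduces a result for unbounded nonlocal terms with small Lipschitz constants that depend only on the values of $z$ on $[0,b]\cup\{a\}$, where $b<a$, provided that the linear part is approximately controllable in time $a-b$ (Theorem~\ref{multi}). This includes small multipoint conditions.
\end{itemize}

The closest earlier approach is that of Seidman \cite{Seidman} and Naito and Seidman \cite{NS} for first-order equations. The idea of regarding the nonlinearity as a family of affine perturbations, choosing a control for each, and closing the argument with a fixed point is theirs. The weights with which we choose the control are those of the classical Schauder projection. Our part is to reduce the fractional nonlocal problem directly to these tools. The identity \eqref{identity} puts the sine term and the nonlinearity under a single compact operator. The control then ranges over the convex hull of finitely many fixed controls, so there is no control estimate to prove, no invariant ball to find, and no parameter to send to zero.

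Section~\ref{prelim} fixes the notation and proves the compactness lemma. Section~\ref{results} contains the hypotheses, the counterexamples and the theorems. An application to a diffusion-wave equation closes the paper.

\section{Preliminaries}\label{prelim}

Let $X=C(J,Z)$, with the supremum norm $\|\cdot\|_C$. For an operator-valued kernel $K$ we write $(K*h)(\theta)=\int_0^\theta K(\theta-\nu)h(\nu)\,d\nu$.

\begin{definition}[\cite{Podlubny}]
The fractional integral of order $\alpha>0$ is
\[
I^\alpha h(\theta)=\frac1{\Gamma(\alpha)}\int_0^\theta(\theta-\nu)^{\alpha-1}h(\nu)\,d\nu,
\]
and the Caputo derivative of order $q\in(1,2)$ is ${}^cD^qz=I^{2-q}z''$.
\end{definition}

\begin{definition}[\cite{Bazhlekova}]
A closed, densely defined operator $A$ generates the $q$-order cosine family $\{C_q(\theta)\}_{\theta\ge0}$ if this family of bounded operators is strongly continuous, commutes with $A$, and satisfies $C_q(\cdot)x=x+I^qAC_q(\cdot)x$ for $x\in D(A)$. We put
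\[
S_q=I^1C_q,\qquad P_q=I^{q-1}C_q,\qquad M=\sup_{\theta\in J}\|C_q(\theta)\|.
\]
\end{definition}

The operator $I^{q-1}$ is bounded from $L^\infty(J,Z)$ into $X$. Since $P_q$ is strongly continuous, $u\mapsto P_q*Bu$ is bounded from $L^2(J,U)$ into $X$. For $z\in X$ set
\begin{align*}
F(z)(\theta)&=f\Big(\theta,z(\theta),\int_0^\theta g(\theta,\tau,z(\tau))\,d\tau\Big),\\
N(z)&=C_q(\cdot)[z_0-\phi(z)]+S_q(\cdot)[z_1-\psi(z)]+P_q*F(z).
\end{align*}

\begin{definition}
A mild solution of \eqref{system} with control $u$ is a function $z\in X$ such that $z=N(z)+P_q*Bu$. The system is approximately controllable on $[0,a]$ if, for all $z_0,z_1,z_d\in Z$ and $\varepsilon>0$, there are a control $u\in L^2(J,U)$ and a corresponding mild solution $z$ with $\|z(a)-z_d\|<\varepsilon$.
\end{definition}

As in \cite{AEK}, uniqueness of the mild solution is not asserted. The linear part of \eqref{system} is
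\begin{equation}\label{linear}
{}^cD^qz=Az+Bu,\qquad z(0)=z_0,\quad z'(0)=z_1.
\end{equation}
It is approximately controllable on $[0,a]$ exactly when the linear operator $Lu=(P_q*Bu)(a)$ has dense range in $Z$.

By the definition of $S_q$ and Fubini's theorem, for $y\in Z$ and $v\in L^\infty(J,Z)$ we have
\begin{equation}\label{identity}
S_q(\cdot)y+P_q*v=C_q*(y+I^{q-1}v).
\end{equation}
Thus only one convolution has to be studied.

\begin{lemma}\label{compact}
If $C_q$ is norm continuous on $(0,a]$ and $C_q(\theta)$ is compact for $\theta\in(0,a]$, then $h\mapsto C_q*h$ is a compact operator on $X$.
\end{lemma}

\begin{proof}
Let $t_j=ja/n$, and let $K_n=C_q(t_j)$ on $(t_{j-1},t_j]$. By dominated convergence, $\int_0^a\|K_n-C_q\|\to0$. Hence $h\mapsto C_q*h$ is the limit in operator norm of the operators $h\mapsto K_n*h$, and it suffices to show that these are compact. We have
\[
(K_n*h)(\theta)=\sum_{j=1}^nC_q(t_j)\int_{(\theta-t_j)^+}^{(\theta-t_{j-1})^+}h(\nu)\,d\nu .
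\]
For $\|h\|_C\le1$, each integral has norm at most $a$ and is $2$-Lipschitz in $\theta$. The functions $K_n*h$ are therefore equicontinuous and take their values in a fixed compact subset of $Z$. The Arzel\`a--Ascoli theorem applies.
\end{proof}

We use Krasnoselskii's theorem \cite[Chapter 4]{Smart} on the whole space, where it has no invariance hypothesis.

\begin{theorem}\label{kras}
Let $X$ be a Banach space, let $G_1:X\to X$ be a contraction, and let $G_2:X\to X$ be continuous with relatively compact range. Then $G_1+G_2$ has a fixed point.
\end{theorem}

\begin{proof}
By the contraction principle, $I-G_1$ is a homeomorphism of $X$. So $(I-G_1)^{-1}G_2$ is continuous with relatively compact range, and it has a fixed point by Schauder's theorem.
\end{proof}

\section{Main result}\label{results}

\subsection{Assumptions on data}

We keep the numbering of \cite{AEK}.
\begin{itemize}
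\item[\Hy1] $C_q$ is norm continuous on $(0,a]$, and $C_q(\theta)$ is compact for $\theta\in(0,a]$.
\item[\Hy2] $f:J\times Z\times Z\to Z$ is measurable in its first variable, and
\[
\|f(\theta,x,y)-f(\theta,x',y')\|\le C_1\|x-x'\|+C_2\|y-y'\|.
\]
There is $m\in L^\infty(J)$ such that $\|F(z)(\theta)\|\le m(\theta)$ for all $z\in X$.
\item[\Hy3] $g:J\times J\times Z\to Z$ is measurable in its first variable, $g(\theta,\cdot,\cdot)$ is continuous for a.e.\ $\theta$, and $\|g(\theta,\tau,x)-g(\theta,\tau,x')\|\le C_3\|x-x'\|$.
\item[\Hy4] $\phi,\psi:X\to Z$ are Lipschitz, with constants $d_1$ and $d_2$.
\item[\Hy5] The linear system \eqref{linear} is approximately controllable on $[0,a]$.
\end{itemize}
Hypothesis \Hy6 of \cite{AEK} says that $f$ is bounded on its whole domain. We do not need it beyond the bound in \Hy2, and we make no separate compactness assumption on $S_q$ or $P_q$. In \cite{AEK}, \Hy1 is stated on $[0,a]$. Read literally, this makes $C_q(0)=I$ compact and forces $\dim Z<\infty$. Our form of \Hy1 covers both that reading and the infinite-dimensional one.

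The two conditions described in the introduction are needed only in the following form.
\begin{itemize}
\item[\Hy7] $\phi$ and $\psi$ are bounded on $X$.
\item[\Hy8] $Md_1<1$, or $\dim Z<\infty$.
\end{itemize}

The integral inside $F(z)$ is almost everywhere a limit of Riemann sums that are measurable in $\theta$, so $F(z)$ is measurable. Consequently, \Hy2 and \Hy3 imply that
\begin{equation}\label{F}
F:X\to L^\infty(J,Z)\ \text{ has bounded range and is Lipschitz, with constant } C_1+aC_2C_3.
\end{equation}

\subsection{Examples}\label{counter}

The two examples below show that neither \Hy7 nor \Hy8 can be deleted. They are not used in the proofs. We write $E_{q,r}(x)=\sum_{k\ge0}x^k/\Gamma(qk+r)$ and $E_q=E_{q,1}$, and we recall from \cite[Theorem 1.6]{Podlubny} that, for $1<q<2$,
\begin{equation}\label{ML}
|E_q(-x)|\le \frac{c_q}{1+x},\qquad x\ge0.
\end{equation}

\begin{example}\label{ex1}
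Let $Z=\mathbb R^2$, $U=\mathbb R$ and $0<\eta\le1$. Write $z=(x,y)$ and take
\[
A(x,y)=(\eta y,-y),\qquad Bu=(0,u),\qquad f=g=\psi=0,\qquad \phi(z)=\big(\eta\,I^qy(a),\,0\big).
\]
With $e(\theta)=E_q(-\theta^q)$ we have $C_q(\theta)(x,y)=\big(x+\eta(1-e(\theta))y,\ e(\theta)y\big)$. By \eqref{ML}, this family is bounded on $[0,\infty)$, uniformly in $\eta$. It is also compact and norm continuous, including at $\theta=0$. We may take $d_1=\eta a^q/\Gamma(q+1)$ and $d_2=0$, so $M(d_1+d_2)$ is as small as we wish.

Since $A$ is bounded, the mild solution formula is the Neumann series solution of
\[
z(\theta)=z_0-\phi(z)+\theta z_1+I^q(Az+Bu)(\theta).
\]
Let $z_0=z_1=0$. For the linear system, the control $u={}^cD^qy+y$ produces $y=\alpha\theta^2+\beta\theta^3$ and $x=\eta I^qy$, for any real $\alpha,\beta$. Then
\[
x(a)=\eta a^q\Big(\frac{2\alpha a^2}{\Gamma(q+3)}+\frac{6\beta a^3}{\Gamma(q+4)}\Big),\qquad y(a)=\alpha a^2+\beta a^3 .
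\]
These values fill $\mathbb R^2$, because $2/\Gamma(q+3)\ne6/\Gamma(q+4)$. So \Hy5 holds, and with it every hypothesis of \cite[Theorem 3]{AEK}. For the nonlocal system, however, every control gives
\[
x(a)=-\eta I^qy(a)+\eta I^qy(a)=0.
\]
The reachable set lies in a line, and the system is not approximately controllable.
\end{example}

\begin{example}\label{ex2}
Let $Z=\ell^2$, and let $A,B$ satisfy \Hy1 and \Hy5; the operators in the Example at the end of the paper will do, after identifying $L^2(0,\pi)$ with $\ell^2$. Let $r$ be the radial retraction onto the closed unit ball, and consider a map of Kakutani's type \cite{Kakutani},
\[
\Phi(x)=\big(1-\|r(x)\|,\ r(x)_1,\ r(x)_2,\dots\big).
\]
It is Lipschitz and $\|\Phi(x)\|\le1$. A fixed point $x$ would lie in the unit ball and have all its coordinates equal to $1-\|x\|$, which is impossible in $\ell^2$. Take $f=g=\psi=0$ and $\phi(z)=-\Phi(z(0))$. Then \Hy1--\Hy7 hold. But for $z_0=0$ a mild solution would satisfy $z(0)=\Phi(z(0))$, so none exists.
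\end{example}

\subsection{Existence of mild solution}

\begin{theorem}\label{exist}
Assume \Hy1--\Hy4, \Hy7 and \Hy8.
\begin{itemize}
\item[\textup{(a)}] $N:X\to X$ is continuous, and $\{N(z)(a):z\in X\}$ is relatively compact in $Z$.
\item[\textup{(b)}] If $\mathbf u:X\to L^2(J,U)$ is continuous with relatively compact range, then there is $z\in X$ with $z=N(z)+P_q*B\mathbf u(z)$.
\end{itemize}
In particular, taking $\mathbf u$ constant, \eqref{system} has a mild solution for every control.
\end{theorem}

\begin{proof}
By \eqref{identity}, $N=N_1+N_2$, where
\[
N_1(z)=C_q(\cdot)[z_0-\phi(z)],\qquad N_2(z)=C_q*\big(z_1-\psi(z)+I^{q-1}F(z)\big).
\]
By \eqref{F}, \Hy4 and \Hy7, the expression in the last parentheses is a continuous map $X\to X$ with bounded range. By Lemma~\ref{compact}, $N_2$ is continuous with relatively compact range. The map $N_1$ is Lipschitz with constant $Md_1$. Its values at $\theta=a$ form a relatively compact set, since $C_q(a)$ is compact and $\phi$ is bounded. This proves (a).

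If $Md_1<1$, then (b) follows from Theorem~\ref{kras} with $G_1=N_1$ and $G_2=N_2+P_q*B\mathbf u$. If $\dim Z<\infty$, the range of $N_1$ is a bounded subset of the finite-dimensional space $\{C_q(\cdot)x:x\in Z\}$, and we take $G_1=0$ and $G_2=N+P_q*B\mathbf u$ instead.
\end{proof}

\subsection{Approximate controllability}

\begin{theorem}\label{main}
Assume \Hy1--\Hy5, \Hy7 and \Hy8. Then \eqref{system} is approximately controllable on $[0,a]$. The controls can be taken in any linear subspace $\mathcal U\subset L^2(J,U)$ for which $L\mathcal U$ is dense in $Z$.
\end{theorem}

\begin{proof}
By \Hy5, $\mathcal U=L^2(J,U)$ is one such subspace. Fix $z_0,z_1,z_d\in Z$ and $\varepsilon>0$, and put $p(z)=z_d-N(z)(a)$. By Theorem~\ref{exist}(a), $p$ is continuous and $p(X)$ is relatively compact. The open balls of radius $\varepsilon$ centred at the points of $L\mathcal U$ cover $Z$. Hence finitely many of them, with centres $Lu_1,\dots,Lu_n$ and $u_i\in\mathcal U$, cover $p(X)$. Define
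\[
w_i(z)=\max\{0,\ \varepsilon-\|Lu_i-p(z)\|\},\qquad
\mathbf u(z)=\frac{\sum_iw_i(z)\,u_i}{\sum_iw_i(z)} .
\]
The denominator never vanishes. So $\mathbf u$ is continuous, with values in the convex hull of $u_1,\dots,u_n$, which is a compact subset of $\mathcal U$. Moreover, $L\mathbf u(z)$ is a convex combination of points at distance less than $\varepsilon$ from $p(z)$.

By Theorem~\ref{exist}(b), some $z\in X$ satisfies $z=N(z)+P_q*B\mathbf u(z)$. This $z$ is a mild solution for the control $\mathbf u(z)$, and
\[
\|z(a)-z_d\|=\|L\mathbf u(z)-p(z)\|<\varepsilon .\qedhere
\]
\end{proof}

The proof of the main theorem is now complete. It remains to discuss multipoint conditions such as $\phi(z)=\sum_ia_iz(\theta_i)$, which appear in the example of \cite{AEK} and do not satisfy \Hy7. They reduce to Theorem~\ref{main} if the control acts only on a final time interval, a device used for classical initial conditions by Bashirov and Ghahramanlou \cite{BG}.

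Put $M'=\sup_{\theta\in J}\|S_q(\theta)\|$, so that $M'\le aM$. The smallness condition below follows from that of \cite[Theorem 2]{AEK}, where a single constant bounds both $C_q$ and $S_q$.

\begin{theorem}\label{multi}
Assume \Hy1--\Hy4 and $\kappa:=Md_1+M'd_2<1$. Let $0\le b<a$. Suppose that $\phi(z)$ and $\psi(z)$ depend only on the restriction of $z$ to $[0,b]\cup\{a\}$, and that \eqref{linear} is approximately controllable on $[0,a-b]$. Then \eqref{system} is approximately controllable on $[0,a]$.
\end{theorem}

\begin{proof}
Let $|z|$ be the maximum of $\|z(\theta)\|$ over $[0,b]\cup\{a\}$. Replacing $z$ on $[b,a]$ by the affine function with the same end values changes neither $\phi(z)$ nor $\psi(z)$. Hence $\phi$ and $\psi$ are Lipschitz for the seminorm $|\cdot|$, with constants $d_1$ and $d_2$. Absorbing $\phi(0)$ and $\psi(0)$ into $z_0$ and $z_1$, we may assume that $\phi(0)=\psi(0)=0$. Fix $z_0,z_1,z_d,\varepsilon$, and set
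\[
c=\sup_{z\in X}\|C_q(\cdot)z_0+S_q(\cdot)z_1+P_q*F(z)\|_C<\infty,\qquad
k=\max\Big\{\frac c{1-\kappa},\ \|z_d\|+\varepsilon\Big\}.
\]

\textbf{Step I: truncation.} Choose $\delta>0$ with $(1+\delta)Md_1<1$. Let $\chi(r)=1$ for $0\le r\le k$, and $\chi(r)=\max\{0,1-\delta\log(r/k)\}$ for $r>k$. The maps $\tilde\phi(z)=\chi(|z|)\phi(z)$ and $\tilde\psi(z)=\chi(|z|)\psi(z)$ are bounded, because $\chi$ has compact support. For $0\le r\le s$ we have $0\le r(\chi(r)-\chi(s))\le\delta(s-r)$, since $\log t\le t-1$. So if $|z|\le|w|$, then
\[
\|\tilde\phi(z)-\tilde\phi(w)\|\le\chi(|w|)\,d_1|z-w|+\big(\chi(|z|)-\chi(|w|)\big)\,d_1|z|\le(1+\delta)d_1\|z-w\|_C ,
\]
and likewise for $\tilde\psi$. Thus $\tilde\phi,\tilde\psi$ satisfy \Hy4, \Hy7 and \Hy8.

\textbf{Step II: the truncation is inactive.} Let $\mathcal U$ consist of the controls that vanish on $[0,b]$. For $u\in\mathcal U$ we have $Lu=\int_0^{a-b}P_q(a-b-s)Bu(b+s)\,ds$, so $L\mathcal U$ is dense by hypothesis. Theorem~\ref{main} gives $u\in\mathcal U$ and a mild solution $z$ of the truncated system with $\|z(a)-z_d\|<\varepsilon$. In particular, $\|z(a)\|<k$. On $[0,b]$ the control term vanishes, so $\|z(\theta)\|\le c+\kappa|z|$ there. If $|z|>k$, the maximum defining $|z|$ is attained in $[0,b]$, which gives $|z|\le c/(1-\kappa)\le k$, a contradiction. Hence $\chi(|z|)=1$, and $z$ is a mild solution of \eqref{system}.
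\end{proof}

\begin{remark}\label{dual}
By the Hahn--Banach theorem, \eqref{linear} is approximately controllable on $[0,T]$ if and only if no nonzero $\xi\in Z^*$ satisfies $\langle\xi,P_q(t)Bv\rangle=0$ for all $v\in U$ and $0<t<T$. If $P_q$ is analytic on $(0,\infty)$, this condition does not depend on $T>0$, and \Hy5 suffices in Theorem~\ref{multi}. This is the case when $\dim Z<\infty$, since then $P_q(t)=t^{q-1}E_{q,q}(t^qA)$. Example~\ref{ex1} shows that $b=a$ cannot be allowed.
\end{remark}

\section*{Example}

We return to the application in \cite{AEK}. Let $Z=L^2(0,\pi)$ and $a=1$, and let $A=\partial_y^2$ with Dirichlet conditions. Its eigenfunctions are $e_n=\sqrt{2/\pi}\sin ny$, and
\[
C_q(\theta)e_n=E_q(-n^2\theta^q)e_n,\qquad P_q(\theta)e_n=\theta^{q-1}\rho_n(\theta)e_n,\qquad \rho_n(\theta)=E_{q,q}(-n^2\theta^q).
\]
By \eqref{ML}, on each interval $[t,1]$ with $t>0$ the family $C_q$ is the uniform limit in operator norm of its finite-rank truncations. Hence \Hy1 holds.

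Define $f$ and $g$ pointwise on $(0,\pi)$ by
\[
f(\theta,v,w)=\frac{e^{-\theta}|v|}{(3+e^\theta)(1+|v|)}+w,\qquad g(\theta,\tau,v)=\frac{e^\tau}{\sqrt2+|v|}.
\]
These maps are Lipschitz in $v$ and $w$, and $|F(z)(\theta)|\le\frac14+\frac e{\sqrt2}$ pointwise. So \Hy2 and \Hy3 hold, although $f$ is not bounded on its whole domain.

Let $U$ be the closed span of $\{e_n:n\ge2\}$, and let $Bv=v+2\langle v,e_2\rangle e_1$. Suppose that $\xi=\sum_n\xi_ne_n$ is orthogonal to $P_q(t)BU$ for $0<t<T$. Then $\xi_n\rho_n=0$ for $n\ge3$ and $2\xi_1\rho_1+\xi_2\rho_2=0$ on $(0,T)$. The first relation gives $\xi_n=0$ for $n\ge3$. Expanding the second in powers of $t^q$ gives $2\xi_1+\xi_2=2\xi_1+4\xi_2=0$. Thus $\xi=0$, and by Remark~\ref{dual} the linear system is approximately controllable in every positive time.

Finally, for $\theta_1,\dots,\theta_l\in[0,1]$ let
\[
\phi(z)=\sum_{i=1}^la_iz(\theta_i),\qquad\psi(z)=\sum_{i=1}^l\gamma_iz(\theta_i),
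\qquad\text{with}\quad M\sum_{i=1}^l(|a_i|+|\gamma_i|)<1 .
\]
Choose $b\in[0,1)$ such that every $\theta_i$ lies in $[0,b]\cup\{1\}$. Since $M'\le M$, Theorem~\ref{multi} shows that the system is approximately controllable on $[0,1]$.

\section*{Conclusion}

Under \Hy1--\Hy4, with bounded nonlocal terms and with $Md_1<1$ or $\dim Z<\infty$, approximate controllability passes from \eqref{linear} to \eqref{system} in every Banach space. The reason is that the uncontrolled part of the final state stays in a compact set, so finitely many controls and their averages suffice for a given target and accuracy. For unbounded nonlocal terms the conclusion fails in general. It holds for small multipoint conditions when the linear system is approximately controllable in every positive time.

\end{document}
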